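# Iterated Anticipation Gives Fictitious Play an O(1/t) Rate in Every Zero-Sum Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anticipatory fictitious play (AFP) is a best-response algorithm for zero-sum matrix games. Cloud, Wang, and Kerr proved that it converges at rate $O(t^{-1/(m+n-2)})$ in general, and at the optimal rate $O(t^{-1})$ in a few special games. We show that iterating the anticipation step a fixed, game-dependent number of times gives the optimal rate in every game. The duality gap is then at most $\max(m,n)/t$ times the payoff range, under any tiebreaking and without a nondegeneracy assumption. With geometric weights in place of uniform ones, the gap decays exponentially. We also show that some such change to AFP is necessary. No fixed choice of anticipation parameters has a polynomial rate valid for all games, even without ties. On the cyclic games with five or more strategies, the worst-case rate of AFP is $\Theta(t^{-1/2})$, as its authors conjectured.

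## 1 Introduction

In fictitious play (FP) (Brown, 1951), two players repeatedly best respond to each other's average past play. In zero-sum games the averages approach the set of Nash equilibria (Robinson, 1951). FP asks very little of the game: it never reads a payoff, and needs only a routine that names a best response to a mixture of opponents. Its drawback is that convergence can be very slow.

Cloud, Wang, and Kerr (2022) proposed anticipatory fictitious play (AFP), in which each player predicts the opponent's next move before responding. They showed that AFP obeys Robinson's bound in every game. They also proved a rate of $O(t^{-1})$ for a family of transitive games and for the cyclic games with three or four strategies.

We extend the $O(t^{-1})$ guarantee to all zero-sum games by letting the players anticipate further. In *iterated anticipatory fictitious play* (IAFP), the players spend $k$ best responses forecasting the next $h$ steps. Each then plays the strategy that occurs most often in their own forecast. FP is the case $k=1$, and AFP is the case $k=2$, $h=1$. We prove that $h=\max(m,n)$ and a sufficiently large constant $k$ give the optimal rate, and that reweighting the history makes the rate exponential. Since $k$ does not grow with $t$, the forecasts have only a fixed accuracy. The main point is that their errors do not accumulate.

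The required $k$ depends on the game. We bound it explicitly and show how to find it by doubling. We then prove that no single pair $(k,h)$ works for all games, and determine the worst-case rate of the original AFP on the remaining cyclic games.

### 1.1 Related work

The rate implicit in Robinson's proof was extracted by Shapiro (1958). Daskalakis and Pan (2014) showed that FP can be as slow as $t^{-1/n}$ under adversarial tiebreaking. Wang (2025) found a $t^{-1/3}$ example without ties, and Abernethy, Lazarsfeld, and Wibisono (2026) extended this to $t^{-1/p}$ for every integer $p\ge2$. Our general lower bound transfers their examples to AFP and IAFP, and borrows Wang's use of a setup strategy. Upper bounds of $O(t^{-1/2})$ are known for diagonal games with lexicographic tiebreaking (Abernethy, Lai, and Wibisono, 2021) and for symmetric play in weighted cyclic games (Lazarsfeld et al., 2025a).

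Several relatives of FP attain $O(t^{-1})$. Continuous-time FP does so in every zero-sum game (Harris, 1998). Optimistic FP does so in $2\times2$ games with a unique interior equilibrium (Lazarsfeld et al., 2025b). Markakis and Santorinaios (2026) obtain an instance-dependent $O(t^{-1})$ bound by choosing step sizes through a line search on the duality gap.

Stronger access to the game also gives fast rates. Chakrabarti, Farina, and Kroer (2023) obtain $O(\log N/N)$ in $N$ oracle calls, as well as linear last-iterate convergence. Their method observes payoff vectors and optimizes arbitrary linear functions. Gilpin, Peña, and Sandholm (2012) obtain linear convergence using gradients. Double oracle (McMahan et al., 2003) terminates finitely by solving restricted games exactly. IAFP sees only the identities of best responses to mixed strategies. We know of no earlier variant of FP that attains $O(t^{-1})$, or an exponential rate, in every zero-sum game from this information.

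Our upper bound draws on three known ideas. The forecast approximates an implicit update, as in clairvoyant multiplicative weights (Piliouras et al., 2022). Reaching high accuracy with a solver of fixed accuracy is the principle of iterative refinement (Gleixner et al., 2016), and identifying support variables from an approximate solution goes back to Tardos (1986). Our invariant resembles recursive feasibility in model predictive control (Mayne et al., 2000).

## 2 Preliminaries

Let $A\in\mathbb R^{m\times n}$ be a nonconstant payoff matrix, with the row player maximizing. Write
$$a=\max_{i,j}A_{ij}-\min_{i,j}A_{ij},\qquad d=m+n-2,\qquad Z=\Delta^m\times\Delta^n,$$
where $\Delta^m$ is the probability simplex in $\mathbb R^m$. For nonnegative vectors $x,y$, define
$$\psi(x,y)=\max Ay-\min A^\top x .$$
This function is subadditive and positively homogeneous. On $Z$ it is the *duality gap*, the sum of the two players' exploitabilities. It vanishes exactly on the set $Z^*\subseteq Z$ of Nash equilibria.

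Two constants describe the conditioning of the game. Call a pure strategy *essential* if some equilibrium uses it, and let $E$ be the set of essential rows and columns. By convexity, some equilibrium $u^\circ$ has support exactly $E$. Fix one and put $\mu=\min_{i\in E}u^\circ_i>0$.

The second constant comes from Hoffman (1952): the distance to the solution set of a feasible finite linear system is at most a constant times the largest constraint violation. Within $Z$, the set $Z^*$ is defined by $Ay\le v^*\mathbf 1$ and $A^\top x\ge v^*\mathbf 1$, where $v^*$ is the value of the game. Each violation is at most $\psi(x,y)$. Hence there is $\kappa\ge1$ with
$$\min_{u^*\in Z^*}\|u-u^*\|_\infty\le \kappa\,\psi(u)/a\qquad\text{for all }u\in Z. \tag{1}$$

### 2.1 Fictitious play and anticipation

Let $\mathrm{BR}^1(y)=\{e_i:i\in\arg\max Ay\}$ and $\mathrm{BR}^2(x)=\{e_j:j\in\arg\min A^\top x\}$. These sets do not change when the argument is multiplied by a positive number. Every pure strategy is a best response to the zero vector.

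Let $X_t,Y_t$ be the sums of the first $t$ plays. FP chooses $x_{t+1}\in\mathrm{BR}^1(Y_t)$ and $y_{t+1}\in\mathrm{BR}^2(X_t)$. AFP treats these choices as predictions $x',y'$, and instead plays
$$x_{t+1}\in\mathrm{BR}^1(Y_t+y'),\qquad y_{t+1}\in\mathrm{BR}^2(X_t+x').$$

The cyclic game $C^n$, for $n\ge3$, has $C^n_{i+1,i}=1$, $C^n_{i-1,i}=-1$, and zeros elsewhere, with indices taken modulo $n$. A process is *symmetric* if both players always make the same choices.

**Theorem 1** (Cloud, Wang, and Kerr, 2022). *In every game, the duality gap of AFP is $O(t^{-1/d})$. For symmetric AFP on $C^3$, $C^4$, and a family of transitive games, it is $O(t^{-1})$.*

The next result is used only for Proposition 2.

**Theorem 2** (Abernethy, Lazarsfeld, and Wibisono, 2026, Theorem 1.1). *For every integer $p\ge2$, there are a skew-symmetric matrix and a common first strategy such that all later best responses of FP are unique and the duality gap is $\Theta(t^{-1/p})$.*

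## 3 Iterated Anticipatory Fictitious Play

In AFP, the row player prepares for $y'$, but the column player is also anticipating and may play something else. It is natural to let both players revise their predictions again. We average the successive predictions, so that the revisions themselves form an FP process.

IAFP has a *depth* $k\in\mathbb N$, a *horizon* $h>0$, and a *weight ratio* $\beta\in(0,1]$. Start from $X_0=0$ and $Y_0=0$. At each time $t\ge0$, set $\hat x^0=0$ and $\hat y^0=0$, and for $s=1,\dots,k$ compute
$$
\begin{aligned}
x^s&\in\mathrm{BR}^1\big(Y_t+h\beta^t\hat y^{s-1}\big), & y^s&\in\mathrm{BR}^2\big(X_t+h\beta^t\hat x^{s-1}\big),\\
\hat x^s&=\tfrac1s(x^1+\dots+x^s), & \hat y^s&=\tfrac1s(y^1+\dots+y^s).
\end{aligned}\tag{2}
$$
Let $x_{t+1}$ be the most frequent of $x^1,\dots,x^k$. Among equally frequent strategies, take the one that appeared most recently. Define $y_{t+1}$ in the same way. Then discard the forecasts and set
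$$X_{t+1}=X_t+\beta^tx_{t+1},\qquad Y_{t+1}=Y_t+\beta^ty_{t+1}.$$
The output is $(\bar x_t,\bar y_t)=(X_t,Y_t)/W_t$, where $W_t=1+\beta+\dots+\beta^{t-1}$.

For $\beta=1$ the output is the ordinary empirical average. In that case $k=1$ gives FP, and $(k,h)=(2,1)$ gives AFP started from $(x_1,y_1)$. For $\beta=1$ and all $k,h$, the gap is at most $8d(1+h)a\,t^{-1/d}$ (Appendix A), so the general guarantee of Theorem 1 is retained. Our main result is that enough anticipation does much better.

**Proposition 1.** *Let $h\ge\max(m,n)$ and $1-1/h<\beta\le1$. Put $\sigma=1-h(1-\beta)$, and let*
$$k\ \ge\ k_0:=\left(\frac{96\,d\,h^2\kappa}{\sigma^2\mu^2}\right)^{d}.$$
*Under any tiebreaking, IAFP plays only essential strategies. For every $t\ge1$, each of $\bar x_t$ and $\bar y_t$ is within total variation distance $h\beta^t/W_t$ of an equilibrium strategy, and*
$$\psi(\bar x_t,\bar y_t)\le \frac{a\,h\,\beta^t}{W_t}.$$
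*In particular:*

1. *if $\beta=1$, then $\psi(\bar x_t,\bar y_t)\le ah/t$;*
2. *if $\beta=1-\frac1{2h}$, then $\psi(\bar x_t,\bar y_t)\le ah\,e^{-t/(2h)}$.*

*Proof (Idea).* We maintain the invariant that $h$ further units of mixed play can complete the history to an exact equilibrium, while putting a fixed positive weight on every essential strategy. Skew-symmetry then forces history plus forecast to lie close to an unnormalized equilibrium, at a distance independent of $t$. The most frequent strategy carries at least one unit of the forecast, so it can be moved into the history. Adding a multiple of $u^\circ$ restores both the horizon and the positive margin. The full proof is in Appendix B. ∎

The rate in (1) of the proposition is optimal for uniform averages of pure strategies. In Matching Pennies with payoffs $\pm1$, every such average has gap at least $2/t$ at odd $t$, while our bound is $4/t$.

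The improvement survives when computation is counted. After $N=kt$ best responses per player, the two bounds are $ahk/N$ and $ah\,e^{-N/(2hk)}$. The constant $k_0$ is exponential in the dimension, because we use Robinson's bound for the forecasts. If the gap can be evaluated, $k_0$ need not be known.

**Corollary 1.** *Take $\beta=1$ and $h=\max(m,n)$. Run IAFP in stages with $k=1,2,4,\dots$, each from an empty history, ending a stage as soon as its history has $\psi(X,Y)>ah$. Then the depth stays below $2k_0$, and the average of all $t$ plays made so far has gap at most*
$$\frac{a(h+1)\big(1+\lceil\log_2k_0\rceil\big)}{t}.$$

*Proof.* By Proposition 1, a stage with $k\ge k_0$ never ends. So there are at most $1+\lceil\log_2k_0\rceil$ stages. One play increases $\psi$ by at most $a$, so the history of each stage has $\psi\le a(h+1)$. Subadditivity gives the bound. ∎

## 4 Application to normal form games

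One might hope that Proposition 1 already holds for AFP, or for some other fixed parameters. It does not, and tiebreaking is not the reason.

**Proposition 2.** *Fix $k\ge2$, $h>0$, and $\beta=1$. For every integer $p\ge2$, there are a skew-symmetric game and an IAFP process whose gap is $\Theta(t^{-1/p})$. Apart from the first responses to the zero vector, every best response in this process is unique. In particular, AFP can converge at an arbitrarily slow polynomial rate without ties.*

*Proof (Sketch).* We take many copies of a game on which FP is slow and schedule them with a cyclic "clock" game. The clock sends the $k$ responses in (2) to $k$ different copies. The strategy played is then an ordinary FP response within its own copy. See Appendix C. ∎

Cloud, Wang, and Kerr left the cyclic games with $n\ge5$ open. They conjectured that some tiebreaking rule makes AFP converge at the same rate as FP on these games. We confirm this rate, and show that their restriction to $n=3,4$ cannot be relaxed under arbitrary tiebreaking.

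**Proposition 3.** *Consider symmetric AFP on $C^n$.*

1. *For every $n\ge3$ and any tiebreaking, the gap is $O(t^{-1/2})$.*
2. *For every $n\ge5$, some tiebreaking gives gap $\Omega(t^{-1/2})$.*
3. *Suppose the predicted strategy is played whenever it remains a best response. Then for every $n\ge3$ the gap is exactly $2/t$.*

The proof is in Appendix D. Table 1 collects the results.

**Table 1.** Rates proved in this paper.

| Algorithm | Game | Tiebreaking | Gap |
|---|---|---|---|
| IAFP, $k\ge k_0$, $\beta=1$ | any | arbitrary | $\le ah/t$ |
| IAFP, $k\ge k_0$, $\beta=1-\frac1{2h}$ | any | arbitrary | $\le ah\,e^{-t/(2h)}$ |
| AFP, or any fixed $(k,h)$ with $\beta=1$ | one for each $p$ | no ties | $\Theta(t^{-1/p})$ |
| AFP | $C^n$, $n\ge5$ | worst case | $\Theta(t^{-1/2})$ |
| AFP | $C^n$, $n\ge3$ | keep the prediction | $2/t$ |

## 5 Conclusion

A bounded amount of anticipation per step gives fictitious play the optimal averaging rate in every zero-sum game, and an exponential rate after reweighting. The amount must depend on the game, and the single anticipation of AFP is not enough. We have not determined whether a depth depending only on $m$ and $n$ suffices for the $O(t^{-1})$ rate, or how small $k$ can be in practice. We also leave open the best constant in Proposition 3, and the conjecture of Cloud, Wang, and Kerr that AFP is $O_p(t^{-1})$ on every $C^n$ under uniformly random tiebreaking.

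# Appendix

## A Robinson's bound with explicit constants

The argument in this section is Robinson's, with the tolerance introduced by Cloud, Wang, and Kerr. We include it because we need a constant that is uniform over games.

**Lemma 1.** *Let $d\ge1$. Let $G$ have at most $d+2$ rows and columns in total, with entries in an interval of length $r$. From arbitrary $V_0,U_0$, let*
$$V_{s+1}=V_s+Ge_{j_s},\qquad U_{s+1}=U_s+G^\top e_{i_s},$$
*where $(V_s)_{i_s}\ge\max V_s-\theta$ and $(U_s)_{j_s}\le\min U_s+\theta$. Then $H_s=\max V_s-\min U_s$ satisfies*
$$H_s-H_0\le8d(r+\theta)\,s^{1-1/d}\qquad(s\ge1).$$

*Proof.* Fix an integer $N\ge1$. For $d\ge0$, let $R_d$ be the supremum of the increase of $H$ over all such runs of at most $N^d$ steps, on matrices with at most $d+2$ rows and columns. For a $1\times1$ matrix $H$ is constant, so $R_0=0$.

For $d\ge1$, split a run into at most $N$ windows of at most $N^{d-1}$ steps. Call a strategy *eligible* in a window if it is within $\theta$ of optimal at some time in that window, endpoints included.

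If some strategy is not eligible, deleting it changes neither the plays nor $H$ in that window. The window therefore increases $H$ by at most $R_{d-1}$.

Suppose instead that all strategies are eligible in a window ending at time $t$. Differences between coordinates change by at most $r$ per step, so both $\max V_t-\min V_t$ and $\max U_t-\min U_t$ are at most $rN^{d-1}+\theta$. Let $x,y$ be the empirical strategies up to time $t$. Then $x^\top(V_t-V_0)=y^\top(U_t-U_0)$, which gives
$$\min V_t-\max U_t\le x^\top V_t-y^\top U_t=x^\top V_0-y^\top U_0\le H_0 .$$
Hence $H_t-H_0\le2(r+\theta)N^{d-1}$.

Apply the second estimate to the last window in which all strategies are eligible, if there is one, and the first estimate to all later windows. This gives $R_d\le2(r+\theta)N^{d-1}+NR_{d-1}$, and so $R_d\le2d(r+\theta)N^{d-1}$.

Finally, take $N=\lfloor s^{1/d}\rfloor\ge s^{1/d}/2$. The first $s$ steps split into at most $2s/N^d$ runs of at most $N^d$ steps. Their total increase is at most $4d(r+\theta)s/N$. ∎

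When $\beta=1$, each strategy played by IAFP is within $ha$ of optimal against the opponent's history. Lemma 1 with $r=a$ and $\theta=ha$ gives the bound stated before Proposition 1.

## B Proof of Proposition 1

Subtracting a constant from $A$ changes neither the process nor the quantities in the proposition, so assume $v^*=0$. Set
$$B=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},\qquad \rho=\frac{\sigma\mu}{2}\in\left(0,\tfrac12\right].$$
The matrix $B$ is skew-symmetric, and $u\in Z$ is an equilibrium exactly when $Bu\le0$. Write $sZ=\{su:u\in Z\}$.

For $w=(X,Y)$, define the *regret vector* $g(w)\ge0$. Its entry for row $i$ is $\max AY-(AY)_i$, and its entry for column $j$ is $(A^\top X)_j-\min A^\top X$. Directly from the definitions,
$$\langle w',g(w)\rangle=s\,\psi(w)-\langle w',Bw\rangle\qquad\text{for }w'\in sZ. \tag{3}$$

We measure the history in units of the next weight:
$$b_t=\beta^{-t}(X_t,Y_t)\in\tau_tZ,\qquad \tau_t=\beta^{-t}W_t .$$
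Then $b_{t+1}=\big(b_t+(x_{t+1},y_{t+1})\big)/\beta$. Let $f_t=h(\hat x^k,\hat y^k)\in hZ$ be the forecast computed at time $t$.

**Definition 1.** A history $b\in\tau Z$, with $\tau\ge0$, is *completable* if there is $c\in hZ$ such that $B(b+c)\le0$ and $c_i\ge\rho$ for all $i\in E$.

In that case $(b+c)/(\tau+h)$ is an equilibrium, so $b$ vanishes outside $E$.

The first step is to show that the forecast is nearly a best response to the future it predicts.

**Lemma 2.** *For every $t$, we have $\langle f_t,g(b_t+f_t)\rangle\le24\,d\,h^2a\,k^{-1/d}$.*

*Proof.* Write $b_t=(X,Y)$ and define
$$\tilde A_{ij}=hA_{ij}+(AY)_i+(A^\top X)_j .$$
For $(x,y)\in Z$, the vector $\tilde Ay$ differs from $A(Y+hy)$ by a multiple of $\mathbf 1$. The same holds for $\tilde A^\top x$ and $A^\top(X+hx)$. So (2) is an FP process for $\tilde A$, and the duality gap of $(\hat x^k,\hat y^k)$ in $\tilde A$ equals $\langle f_t,g(b_t+f_t)\rangle/h$.

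A row with $(AY)_i<\max AY-ha$ is strictly dominated in $\tilde A$. So is a column with $(A^\top X)_j>\min A^\top X+ha$. Such strategies are never selected in (2), including at $s=1$, and deleting them does not change the gap. The remaining entries of $\tilde A$ lie in an interval of length $3ha$. Lemma 1, with $\theta=0$ and zero initial vectors, bounds the gap by $24dha\,k^{-1/d}$. ∎

The next lemma is the reason errors do not accumulate: its bound is independent of $\tau$.

**Lemma 3.** *If $b\in\tau Z$ is completable and $f\in hZ$, then*
$$\psi(b+f)\le\langle f,g(b+f)\rangle/\rho .$$

*Proof.* Let $c$ complete $b$. Write $g=g(b+f)$, $\eta=\langle f,g\rangle$, and $z^*=B(b+c)\le0$. By skew-symmetry, $\langle b+c,z^*\rangle=0$. Both $\langle b,z^*\rangle$ and $\langle c,z^*\rangle$ are nonpositive, so both are zero.

Using (3) and then $\langle f-c,B(f-c)\rangle=0$, we obtain
$$\langle c,g\rangle-\langle f,g\rangle=\langle f-c,B(b+f)\rangle=\langle f-c,z^*\rangle=\langle f,z^*\rangle\le0 .$$
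Therefore $\rho\sum_{i\in E}g_i\le\langle c,g\rangle\le\eta$. The vector $b$ is supported on $E$ and its entries are at most $\tau$, so $\langle b,g\rangle\le\tau\eta/\rho$.

Now apply (3) with $w'=w=b+f$. Since $\rho\le h$,
$$(\tau+h)\,\psi(b+f)=\langle b+f,g\rangle\le\frac{\tau\eta}{\rho}+\eta\le(\tau+h)\frac{\eta}{\rho}.\qquad∎$$

**Lemma 4.** *Let $b\in\tau Z$ be completable, and let $f\in hZ$ satisfy $\psi(b+f)\le a\rho/\kappa$. If $e\in Z$ is a pair of pure strategies with $e\le f$, then $(b+e)/\beta$ is completable.*

*Proof.* Apply (1) to $(b+f)/(\tau+h)$ and multiply by $\tau+h$. This gives $w\in(\tau+h)Z^*$ with $\|w-b-f\|_\infty\le\rho$. Wherever $e$ equals 1, the vector $w$ is at least $1-\rho>0$. So $e$ is supported on $E$. Define
$$c'=\frac{w+\sigma u^\circ-b-e}{\beta}.$$

Outside $E$, all four terms vanish. On $E$, we have $w-b-e\ge w-b-f\ge-\rho$ coordinatewise, so
$$c'_i\ge\frac{\sigma\mu-\rho}{\beta}\ge\rho .$$
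Each player's part of $c'$ has total mass $(h+\sigma-1)/\beta=h$, so $c'\in hZ$. Finally,
$$B\left(\frac{b+e}{\beta}+c'\right)=\frac{Bw+\sigma Bu^\circ}{\beta}\le0.\qquad∎$$

*Proof of Proposition 1.* The history $b_0=0$ is completed by $hu^\circ$. Suppose $b_t$ is completable. Since $k\ge k_0$, Lemma 2 gives
$$\langle f_t,g(b_t+f_t)\rangle\le\frac{a\sigma^2\mu^2}{4\kappa}=\frac{a\rho^2}{\kappa}.$$
Lemma 3 then gives $\psi(b_t+f_t)\le a\rho/\kappa$. Each player's most frequent response has frequency at least $1/\max(m,n)\ge1/h$, so $(x_{t+1},y_{t+1})\le f_t$. By Lemma 4, $b_{t+1}$ is completable.

Thus every $b_t$ is completable, and in particular only essential strategies are played. Let $c=(c^x,c^y)$ complete $b_t=\tau_t(\bar x_t,\bar y_t)$. The equilibrium $(b_t+c)/(\tau_t+h)$ is a mixture that puts weight $\tau_t/(\tau_t+h)$ on $(\bar x_t,\bar y_t)$. Each total variation distance is therefore at most $h/\tau_t$.

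The inequality $B(b_t+c)\le0$ also gives
$$\tau_t\max A\bar y_t\le-\min Ac^y,\qquad -\tau_t\min A^\top\bar x_t\le\max A^\top c^x .$$
Adding these yields $\tau_t\,\psi(\bar x_t,\bar y_t)\le ha$, which is the claimed bound. For the two special cases, use $W_t=t$ when $\beta=1$, and $W_t\ge1$ in general. ∎

## C Proof of Proposition 2

Put $\gamma_j=k-j$ and $\gamma_{-j}=-\gamma_j$ for $1\le j\le k-1$, and $\gamma_j=0$ for all other $j$. We use the following property.

> (∗) For $1\le s\le k-1$, the sum of $\gamma$ over $\{1,\dots,s\}$ is positive, and exceeds its sum over any other set of $s$ indices by at least 1.

### C.1 The clock

**Lemma 5.** *There are an integer $L$, a vector $\zeta$ indexed by $\mathbb Z_L$, and distinct $\phi_1,\dots,\phi_k\in\mathbb Z_L$ with $\phi_k=0$ such that, writing $D_\phi=\zeta_{\phi-1}-\zeta_\phi$:*

1. *$D_{-\phi}=-D_\phi$ for all $\phi$;*
2. *$\phi_1$ is the unique maximizer of $\zeta$;*
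3. *for $1\le s<k$, the unique maximizer of $\zeta_\phi+\frac hs\sum_{r=1}^sD_{\phi-\phi_r}$ is $\phi_{s+1}$.*

*Proof.* Let $q$ be a large integer, $P=(k-1)q-1$, and $L=2P+1$. Since $2(k-1)q=L+1$, the number $q$ is invertible modulo $L$. Prescribe
$$\zeta_0=0,\qquad \zeta_{P-1}=-1,\qquad \zeta_P=1/q,$$
$$\zeta_{jq-1}=0\quad\text{and}\quad\zeta_{jq}=-\gamma_j\qquad(1\le j\le k-2).$$
Interpolate linearly on the rest of $\{0,\dots,P\}$, and extend to $\mathbb Z_L$ by $\zeta_{-1-\phi}=\zeta_\phi$. This symmetry gives part 1. It fixes $P$, which is the only index where $\zeta$ is positive.

Set $\phi_s=P+(s-1)q$. Then part 2 holds, the $\phi_s$ are distinct, and $\phi_s\equiv-(k-s)q$. In particular $\phi_k=0$. For $2\le s<k$ we have $\zeta_{\phi_s}=\zeta_{(k-s)q-1}=0$, and also $\zeta_{\phi_k}=0$.

By construction, $D_{jq}=\gamma_j$ for $1\le j\le k-2$, and
$$D_{(k-1)q}=\zeta_P-\zeta_{P+1}=\zeta_P-\zeta_{P-1}=\gamma_{k-1}+1/q .$$
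Apart from these entries and their reflections, every entry of $D$ is $O(1/q)$. Thus $D_{jq}=\gamma_j+O(1/q)$ uniformly in $j\in\mathbb Z_L$, where $\gamma$ is read at the representative of least absolute value.

At $\phi=P+lq$, the expression in part 3 is therefore
$$\zeta_\phi+\frac hs\sum_{j=l-s+1}^{l}\gamma_j+O(1/q).$$
The first term is zero at $l=s$ and is never more than $1/q$. By (∗), the second term is larger at $l=s$ than at any other $l$, by at least $h/k$. Part 3 follows for large $q$. ∎

### C.2 The game

Let $A$ be the matrix of Theorem 2, and let $i_1,i_2,\dots$ be its FP plays. Put $V(s)=\sum_{r\le s}Ae_{i_r}$. For $s\ge1$, the unique maximizer of $V(s)$ is $i_{s+1}$, and $0\le\max V(s)=\Theta(s^{1-1/p})$.

Let $\alpha=\max_{i,j}|A_{ij}|$, and let $\varepsilon>0$ be the smallest margin by which a maximizer in Lemma 5 wins. Choose
$$K>\frac{(1+2h)\alpha}{\varepsilon},\qquad K'>K\|\zeta\|_\infty+Kh\|D\|_\infty+(1+h)\alpha .$$
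The game $G$ has *setup* strategies $o_1,\dots,o_k$ and *ordinary* strategies $(\phi,i)$, where $\phi\in\mathbb Z_L$ labels a copy of $A$. Its entries are
$$
\begin{aligned}
G_{(\phi,i),(\phi',j)}&=KD_{\phi-\phi'}+A_{ij}\,\mathbf 1\{\phi=\phi'\},\\
G_{o_l,o_r}&=\gamma_{l-r},\\
G_{(\phi,i),o_k}=-G_{o_k,(\phi,i)}&=K'+K\zeta_\phi+A_{i,i_1},
\end{aligned}
$$
and zero otherwise. The matrix is skew-symmetric, so it suffices to follow one player.

*The first step.* Let both players respond to the zero vector with $o_1$. After responses $o_1,\dots,o_s$ with $s<k$, ordinary strategies score zero and $o_l$ scores $\frac hs\sum_{r\le s}\gamma_{l-r}$. By (∗), the unique best response is $o_{s+1}$. The $k$ responses are distinct, so the last one, $o_k$, is played.

*Later steps.* We claim that play visits the copies $0,1,2,\dots$ cyclically, and that within each copy it follows $i_2,i_3,\dots$. Suppose this holds for $t$ steps after the first, and let $N_\phi$ count the visits to copy $\phi$. The $D$ terms telescope, so the score of $(\phi,i)$ against the history is
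$$K'+K\zeta_{\phi-t}+V_i(1+N_\phi). \tag{4}$$

Consider the responses in (2) in order. While the forecast contains only ordinary strategies, each setup strategy has nonpositive score. The best ordinary strategy has positive score, by the choice of $K'$. So every response is ordinary.

The counts $N_\phi$ differ by at most one, so the numbers $\max V(1+N_\phi)$ differ by at most $\alpha$. The $A$ part of the forecast changes any score by at most $h\alpha$. By the choice of $K$, the clock terms alone determine the best copy. Lemma 5 then shows that response $s$ lies in copy $\phi_s+t$.

All earlier responses in the forecast lie in other copies, so they add the same amount to every strategy of this copy. The response is therefore the unique maximizer of $V(1+N_{\phi_s+t})$. The $k$ responses are distinct, so the last one is played. It lies in copy $t$ and is the next FP strategy there. This proves the claim.

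By (4), the largest score after $t+1$ steps is $\max V(1+\lfloor t/L\rfloor)+O(1)$. The gap is twice this score divided by $t+1$, which is $\Theta(t^{-1/p})$. ∎

## D Proof of Proposition 3

Let $z=tC^n\bar x_t\in\mathbb Z^n$ and $M_t=\max z$, so that the gap is $2M_t/t$. The entries of $z$ sum to zero. Playing $i$ adds 1 to $z_{i+1}$ and subtracts 1 from $z_{i-1}$. AFP predicts a maximizer $j$ of $z$ and plays a maximizer $i$ of $z+C^ne_j$. Since $C^n_{jj}=0$, the strategy played satisfies
$$z_i\ge\max z-1. \tag{5}$$

### D.1 Upper bound

Suppose $M_t=M\ge2$. Some entry of $z$ is nonpositive, and after a cyclic relabeling it is $z_n$. After $s$ further steps, $z_n\le s$ and $\max z\ge M-s$. By (5), strategy $n$ is not played during the next $\lfloor M/2\rfloor$ steps.

Let $S_i$ be the largest value of $z_i$ during these steps. Since $n$ is not played, $S_1\le M$. The entry $z_{i+1}$ increases only when $i$ is played, and just before such a play $z_{i+1}\le z_i+1$ by (5). Hence $S_{i+1}\le\max(M,S_i+2)$, and so $S_i<M+2n$ for all $i$.

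For $j\ge1$, it therefore takes at least $nj$ steps to raise the maximum from $2nj$ to $2n(j+1)$. Summing over $j$ gives $M_t=O(\sqrt t)$.

### D.2 Lower bound

When $\max z=M$, the following two moves are valid AFP steps.

- (a) If $z_i=M$ and $z_{i+1}<M$, predict $i$ and play $i$.
- (b) If $z_i=M$ and $z_{i+1}=M-1$, predict $i$ and play $i+1$.

Call $z$ an *$M$-state* if $\max z=M$ and, after a cyclic relabeling,
$$z_1=M-1,\qquad z_2=M-2,\qquad z_4=M .$$
If the initial strategy is labeled 3, then $z=e_4-e_2$, which is a 1-state.

Start from an $M$-state. For $i=4,\dots,n-1$ in turn, repeat move (a) until $z_{i+1}=M$. This leaves $z_1$ and $z_2$ unchanged and ends with $z_{n-1}=z_n=M$. It takes $\sum_{i=5}^n(M-z_i)\le nM$ steps, where $z$ denotes the starting state.

Next play $1,\ n-1,\ 1,\ n-1,\ 1$, alternating moves (b) and (a). Because $n\ge5$, the entry $z_{n-2}$ lowered by playing $n-1$ is not one of $z_{n-1},z_n,z_1,z_2$. The differences between these four entries and $M$ evolve as
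$$
\begin{aligned}
(0,0,-1,-2)&\to(0,-1,-1,-1)\to(0,0,-1,-1)\\
&\to(0,-1,-1,0)\to(0,0,-1,0)\to(0,-1,-1,1).
\end{aligned}
$$
No other entry increases. Relabeling $n-1$ as 1 gives an $(M+1)$-state.

The maximum thus rises from $M$ to $M+1$ within $nM+5$ steps, and it never decreases. Hence $M_t=\Omega(\sqrt t)$.

### D.3 Keeping the prediction

We show by induction that the positive entries of $z$ all equal 1, and occupy either one position or two adjacent positions. This holds after the first play.

Let $j$ be the prediction, so $z_j=1$. If $z_{j+1}\le0$, then $j$ remains a best response and is played. Otherwise $j+1$ is the unique best response, and $z_{j+2}\le0$. In both cases, the strategy $i$ that is played has $z_i=1$ and $z_{i+1}\le0$, and all positive entries lie in $\{i-1,i\}$.

After the play, $z_i$ is still 1, and all positive entries equal 1 and lie in $\{i,i+1\}$. So $M_t=1$ for every $t$. ∎
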